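# The Price of Post-Hoc Selective Classification in Network Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective classifiers are often built post hoc: a network is trained with cross-entropy, and abstains when its largest softmax output is small. We determine the worst-case cost of this scheme in network size. Our setting is population risk minimisation over ReLU networks of arbitrary topology, with size measured by the number of weights and with a randomised rejection threshold.

Fix $K$ classes, a coverage tolerance $\sigma\le 1/16$, a target error $\varepsilon\le\sigma/32$, and a benchmark size $m\ge K\sigma^{-1}\log(K/\sigma)$. For every distribution, the scheme comes within $\sigma$ of the best selective classifier of size $m$ at all but $O(m\log K/(\varepsilon\sigma^2))$ training sizes. For some distribution, it fails at every size up to a constant multiple of this bound, even if the rejection rule may inspect all hidden units.

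A one-sided logistic loss with multiplier $1/\varepsilon_0$ lowers the count to $O(m\log(K/\varepsilon_0)/\sigma^2)$ at every such $\varepsilon\ge\varepsilon_0$. For fixed $K$ and $\sigma$, and $m$ large relative to the number of outputs, no loss improves on this by more than a constant factor across that range of $\varepsilon$. The reason is a Kraft inequality that links the costs of any loss at different error levels.

## 1 Introduction

In selective classification (SC), a classifier may decline to label a query [Cho70]. The aim is to maximise *coverage*, the probability of answering, while keeping the probability of a wrong answer below a target $\varepsilon$. Applications typically need $\varepsilon$ far below the error of a standard classifier.

The simplest method is *softmax response*: train with cross-entropy, and afterwards reject queries whose largest softmax output is small [GE17]. Several methods instead build abstention into training [GE19; Liu+19]. Gangrade, Kag and Saligrama [GKS21] observed that these barely improve on softmax response. They proposed to learn, for each class, a large set with few false positives, a task they call *one-sided prediction* (OSP), and they reported clear gains at small $\varepsilon$. Later experiments again favoured softmax response over specialised selection mechanisms [FAHA23].

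How much can training for abstention gain over abstaining post hoc? Consistency theory cannot say. With unlimited capacity, cross-entropy recovers the conditional label law, and thresholding this law is optimal. We therefore ask how much *larger* a network trained in the standard way must be to match a selective classifier of a given size.

**Our Contributions.** We call the worst-case overhead factor the *price* of the training loss (§2.1). Under the assumptions listed in the abstract, we prove the following.

- The price of softmax response is $\Theta(\log K/(\varepsilon\sigma^2))$, with absolute constants (Theorem 1). The lower bound applies to all near-minimisers of the risk, and to all rejection rules computed from their units.
- For a family of one-sided losses, the price is governed by the weight that the loss places on the error scale $\varepsilon$ (Theorem 5). An unnormalised form of the loss of [GKS21] reduces the dependence on the target error from $1/\varepsilon$ to $\log(1/\varepsilon)$ (Corollary 6).
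- For an arbitrary loss with at most $m/32$ outputs, the reciprocals of its prices at dyadic error levels have a bounded sum (Theorem 7). For fixed $\sigma$, every nondecreasing price profile with this property is achievable up to a constant factor.

Thus a threshold chosen after training need not be expensive. The factor $1/\varepsilon$ is due to cross-entropy.

### 1.1 Related Work

**Theory of SC.** Decoupling into one-sided problems goes back to Kalai, Kanade and Mansour [KKM12], and was developed for multiclass SC in [GKS21; CCZS21]. Calibration results for rejection [NCHS19; CCZS21] compare with the Bayes risk, so they do not separate consistent losses at limited capacity. Rabanser and Papernot [RP25] decompose the gap to an ideal selective classifier into terms that include approximation and ranking error. We know of no earlier matching bounds on the size overhead of post-hoc rejection.

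**Loss minimisation in large networks.** The closest work is by Błasiok et al. [BGHKN24]. They show that square-loss minimisers are $\gamma$-multicalibrated against networks of size $m$ at all but $O(m/\gamma^2)$ sizes, and give evidence that this count is tight. We borrow their device of counting exceptional sizes. A direct application to SC calls for $\gamma$ of order $\varepsilon\sigma$, and hence an overhead of $(\varepsilon\sigma)^{-2}$. Our cross-entropy argument also uses the decomposition behind loss outcome indistinguishability [GHKRW23], with a variance bound at scale $\varepsilon$. See [CK25] for omniprediction with abstention.

**Other ingredients.** The representation of a proper loss as a mixture of cost-sensitive losses is due to Schervish [Sch89]. Buja, Stuetzle and Shen [BSS05] proposed tailoring this mixture to the costs of interest, and our results quantify what such tailoring can buy. The network edit behind Theorem 5 is modelled on pooling adjacent violators [Aye+55]. Our hard distributions use a long tail of rare inputs, in the spirit of Feldman [Fel20].

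## 2 Formulation and Softmax Response

**Notation.** The pair $(X,Y)$ has law $\mathbb P$ on $\mathbb R^D\times[1:K]$, with $K\ge2$, and $\mathbb P(\mathcal S)$ means $\mathbb P(X\in\mathcal S)$. Logarithms are natural unless marked. The symbols $c_0,c_1,c_2$ denote positive absolute constants, which may change between statements, and $c_0$ is an integer. Unless stated otherwise,
$$0<\sigma\le 1/16,\qquad 0<\varepsilon\le\sigma/32 .$$

### 2.1 Formulation of the Price

A *network* is a finite directed acyclic graph. Each hidden unit applies the ReLU or the identity to an affine function of its parents. Each output is an affine function of its parents and has no children. The *size* is the number of edges. Depth and skip connections are unrestricted.

Following [GKS21], a selective classifier is a tuple $\mathcal S=(\mathcal S_k)_{k\le K}$ of almost surely disjoint sets, with
$$\operatorname{cov}(\mathcal S)=\sum_k\mathbb P(\mathcal S_k),\qquad \operatorname{err}(\mathcal S)=\sum_k\mathbb P(X\in\mathcal S_k,\,Y\ne k).$$
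It has size $m$ if $\mathcal S_k=\{g_k>0\}$ for a network $g$ of size at most $m$. The benchmark is the value of training for SC directly at this size:
$$C_m(\varepsilon)=\sup\{\operatorname{cov}(\mathcal S):\ \mathcal S\text{ has size }m,\ \operatorname{err}(\mathcal S)\le\varepsilon\}.$$

A *loss* with $d$ outputs is a Borel function $\ell:\mathbb R^d\times[1:K]\to[0,\infty)$. Write $R(f)=\mathbb E\,\ell(f(X),Y)$, and let $R^*(s)$ be its infimum over networks of size at most $s$. Cross-entropy is $\ell(z,y)=\log\sum_ke^{z_k}-z_y$.

A *threshold rule* for $f$ predicts $\hat y=\arg\max_kf_k(x)$ when the confidence is at least some $t\in[-\infty,\infty]$, and rejects otherwise. Ties go to the smallest label. The confidence is the largest softmax probability for cross-entropy, and $\max_kf_k(x)$ for the one-sided losses of §3.

Let $C_f(\varepsilon)$ be the supremal coverage at error at most $\varepsilon$ among finite random mixtures of threshold rules. Let $\overline C_f(\varepsilon)$ be the same supremum over *all* randomised rules that depend on $x$ only through the hidden and output units of $f$. In both cases the rule may depend on $\mathbb P$.

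**Definition.** *A size $s\ge0$ is **sufficient** if, for some $\tau>0$, every network of size at most $s$ with $R(f)\le R^*(s)+\tau$ satisfies $C_f(\varepsilon)\ge C_m(\varepsilon)-\sigma$. The **price** of the loss is*
$$\Pi(\varepsilon,\sigma)=\frac1m\,\sup_{D,\,\mathbb P}\ \#\{s: s\text{ is not sufficient}\}.$$
*Using $\overline C_f$ in place of $C_f$ defines $\underline\Pi(\varepsilon,\sigma)\le\Pi(\varepsilon,\sigma)$.*

#### 2.1.1 Design choices

*Counting sizes.* Sufficiency need not be monotone in $s$, so we count all failures. In our lower bounds the failures include an entire initial segment. The same bounds therefore hold for the first sufficient size.

*Population risk.* We study population risk in order to isolate the effect of capacity. We make no claims about sample complexity or about the solutions that gradient descent finds.

### 2.2 The Price of Softmax Response

**Theorem 1.** *Let $m\ge K\sigma^{-1}\log(K/\sigma)$. For cross-entropy,*
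$$c_1\frac{\log K}{\varepsilon\sigma^2}\ \le\ \underline\Pi(\varepsilon,\sigma)\ \le\ \Pi(\varepsilon,\sigma)\ \le\ c_2\frac{\log K}{\varepsilon\sigma^2}.$$

The upper bound follows from a statement about individual networks, which need not be optimal.

**Proposition 2.** *Under the assumptions of Theorem 1, for every law and every network $f$ of size at most $s$,*
$$C_f(\varepsilon)<C_m(\varepsilon)-\sigma\quad\Longrightarrow\quad R^*(s+c_0m)\le R(f)-\varepsilon\sigma^2/200 .$$

So softmax response is competitive once another $c_0m$ weights would save less than about $\varepsilon\sigma^2$ in cross-entropy. The next result shows that this scale is correct.

**Proposition 3.** *Under the assumptions of Theorem 1:*

1. *There is a law such that, for every $s\le c_1m\log K/(\varepsilon\sigma^2)$, every network of size at most $s$ with $R(f)\le R^*(s)+\varepsilon\sigma^2$ has $\overline C_f(\varepsilon)<C_m(\varepsilon)-\sigma$.*
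2. *For every $\kappa\in[4\varepsilon,1]$ there is a law with $C_m(0)\ge1/4$ such that, for every $s\le c_1\kappa m\log K/\varepsilon$, every network of size at most $s$ with $R(f)\le R^*(s)+\varepsilon/2$ has $\overline C_f(\varepsilon)\le\kappa$.*

The hard law has two parts. In the *head*, labels are almost deterministic, and a feature costing about $m$ weights identifies the safest queries. This feature is worth $\sigma$ in coverage but only $O(\varepsilon\sigma^2)$ in cross-entropy. The *tail* consists of $N$ rare, noisy inputs. Spending $m$ weights there saves about $m\log K/N$ in cross-entropy, but is of no use for SC. A near-minimiser prefers the tail and omits the feature entirely.

That construction uses many input coordinates. The factor $1/\varepsilon$ also appears for dense networks on the real line. A single hidden ReLU layer of width $s$, with a linear skip term, computes exactly the continuous piecewise linear functions with at most $s$ knots.

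**Proposition 4.** *Let $K=2$ and $\varepsilon\le10^{-4}$, and let $m\ge400$ be even. There is a law on $\mathbb R\times\{1,2\}$ with the following properties.*

1. *Some $g$ with at most $m$ knots gives a classifier $(\{g>0\},\varnothing)$ with error $0$ and coverage $1/4$.*
2. *Let $s\le c_1m/\varepsilon$. If the logit difference of $f$ has at most $s$ knots, and its cross-entropy is within $\varepsilon$ of the infimum over such functions, then $C_f(\varepsilon)\le1/8$.*

The proofs are in Appendix A.

## 3 Method

**One-sided losses.** The Lagrangian of the restricted OSP problem of [GKS21] for class $k$, with multiplier $e^u$, is
$$V_{k,u}(\mathcal A)=\mathbb P(X\in\mathcal A,\,Y=k)-e^u\,\mathbb P(X\in\mathcal A,\,Y\ne k).$$
We ask the level set $\{f_k\ge u\}$ to maximise $V_{k,u}$, and average over $u$ with a weight $a(u)\ge0$. This gives
$$\ell_a(z,y)=\int_{z_y}^\infty a(u)\,du+\sum_{k\ne y}\int_{-\infty}^{z_k}e^ua(u)\,du,$$
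where we assume that the integrals are finite for all $z$. By Tonelli's theorem,
$$R(f)=\int a(u)\Big(1-\sum_kV_{k,u}(\{f_k\ge u\})\Big)du.\tag{1}$$
Put $A=\inf_z\max_y\ell_a(z,y)$. Then $R^*(0)\le A\le\int a$.

**Theorem 5.** *Let $m\ge32K$, and suppose that $e^{-u}a(u)$ is nonincreasing on $(0,\infty)$. If $a(\log(1/\varepsilon))>0$, then the loss $\ell_a$ satisfies*
$$\Pi(\varepsilon,\sigma)\le\frac{c_2A}{\sigma^2\,a(\log(1/\varepsilon))}.$$
*If moreover $a(u)>0$ and $a(-u)\le e^ua(u)$ for all $u>0$, then for some $c_a>0$ depending only on $a$,*
$$\underline\Pi(\varepsilon,\sigma)\ge\frac{c_a}{\sigma^2\,a(\log(1/\varepsilon)-3)}.$$

For the upper bound, we show that a network with poor coverage admits an edit of size $O(m)$ with two properties. It harms the OSP Lagrangian at no multiplier, and it improves it on a whole interval of multipliers.

The theorem gives the following prices for one-versus-all losses. The constants depend on $K$ only in the two middle rows.

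| Loss | $a(u)$ | Order of $\sigma^2\Pi$ |
|---|---|---|
| Square loss on sigmoid outputs | $2e^u/(1+e^u)^3$ | $\varepsilon^{-2}$ |
| Logistic | $1/(1+e^u)$ | $\varepsilon^{-1}$ |
| Exponential | $e^{-u/2}$ | $\varepsilon^{-1/2}$ |
| Heavy-tailed mixture | $(1+u)^{-2}$ for $u>0$, else $0$ | $\log^2(1/\varepsilon)$ |

**The OSP loss.** Consider the convex loss
$$\ell^{\rm OSP}(z,y)=\log(1+e^{-z_y})+\frac1{\varepsilon_0}\sum_{k\ne y}\log(1+e^{z_k}).$$
This is the restricted logistic Lagrangian of [GKS21] with independent sigmoid outputs, one large multiplier, and no class-frequency weights. Their experiments couple the outputs through a softmax. The next result does not cover that variant.

**Corollary 6.** *Let $m\ge32K$. For every $\varepsilon\in[\varepsilon_0,\sigma/32]$, the loss $\ell^{\rm OSP}$ has*
$$\Pi(\varepsilon,\sigma)\le c_2\,\sigma^{-2}\log(K/\varepsilon_0).$$
*Moreover, for every law, nearly minimising its risk plus a suitable multiple of the size gives one network $f$, of size at most $c_2m\sigma^{-2}\log(K/\varepsilon_0)$, with $C_f(\varepsilon)\ge C_m(\varepsilon)-\sigma$ throughout this range.*

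**A limit for every loss.** Theorem 5 suggests that a loss has a fixed budget to divide among error scales. This holds without convexity, properness or one-sided structure, and it covers losses with extra gating outputs.

**Theorem 7.** *Let $\sigma\le1/16$.*

1. *For every loss with $d$ outputs and every $m\ge32d$,*
$$\sum_{j\ge5}\frac1{\underline\Pi(2^{-j},\sigma)}\le640 .$$
2. *Let $(M_j)_{j\ge1}$ be positive and nondecreasing, with $\sum_j1/M_j\le1$. There is a loss $\ell_a$ such that $\Pi(2^{-j},\sigma)\le c_2M_j/\sigma^2$ whenever $m\ge32K$ and $2^{-j}\le\sigma/32$.*

By part 1, every such loss has price at least $(\log_2(\sigma/\varepsilon_0)-6)/640$ at some $\varepsilon\in[\varepsilon_0,\sigma/32]$. Hence Corollary 6 is optimal up to a constant for fixed $K$ and $\sigma$. Without a lower limit on $\varepsilon$, a single loss can have price $O(\log^{1+\eta}(1/\varepsilon))$ for any fixed $\eta>0$, but not $O(\log(1/\varepsilon))$. The proofs are in Appendix B.

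## 4 Conclusion

In the setting of §2.1, the worst-case size overhead of softmax response grows as $1/\varepsilon$. One-sided training reduces it to a logarithm, which no fixed loss can avoid over a range of target errors. This is compatible with both sides of the empirical record. Training for abstention can help greatly when capacity is scarce, and helps little once added capacity stops reducing cross-entropy. It remains open whether the same separation arises for overparameterised networks trained by gradient descent.

## References

[Aye+55] M. Ayer, H. Brunk, G. Ewing, W. Reid, E. Silverman. An empirical distribution function for sampling with incomplete information. *Ann. Math. Statist.*, 1955.

[BGHKN24] J. Błasiok, P. Gopalan, L. Hu, A. T. Kalai, P. Nakkiran. Loss minimization yields multicalibration for large neural networks. *ITCS*, 2024.

[BSS05] A. Buja, W. Stuetzle, Y. Shen. Loss functions for binary class probability estimation and classification: structure and applications. Technical report, 2005.

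[CCZS21] N. Charoenphakdee, Z. Cui, Y. Zhang, M. Sugiyama. Classification with rejection based on cost-sensitive classification. *ICML*, 2021.

[Cho70] C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory*, 1970.

[CK25] S. Casacuberta, V. Kanade. Selective omniprediction and fair abstention. *NeurIPS*, 2025.

[FAHA23] L. Feng, M. O. Ahmed, H. Hajimirsadeghi, A. Abdi. Towards better selective classification. *ICLR*, 2023.

[Fel20] V. Feldman. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

[GE17] Y. Geifman, R. El-Yaniv. Selective classification for deep neural networks. *NeurIPS*, 2017.

[GE19] Y. Geifman, R. El-Yaniv. SelectiveNet: a deep neural network with an integrated reject option. *ICML*, 2019.

[GHKRW23] P. Gopalan, L. Hu, M. P. Kim, O. Reingold, U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

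[GKS21] A. Gangrade, A. Kag, V. Saligrama. Selective classification via one-sided prediction. *AISTATS*, 2021. arXiv:2010.07853.

[KKM12] A. T. Kalai, V. Kanade, Y. Mansour. Reliable agnostic learning. *J. Comput. Syst. Sci.*, 2012.

[Liu+19] Z. Liu et al. Deep gamblers: learning to abstain with portfolio theory. *NeurIPS*, 2019.

[NCHS19] C. Ni, N. Charoenphakdee, J. Honda, M. Sugiyama. On the calibration of multiclass classification with rejection. *NeurIPS*, 2019.

[RP25] S. Rabanser, N. Papernot. What does it take to build a performant selective classifier? arXiv:2510.20242, 2025.

[Sch89] M. J. Schervish. A general method for comparing probability assessors. *Ann. Statist.*, 1989.

---

## A Appendix to §2

### A.1 Tools for the Upper Bounds

**Lemma 8.** *Suppose $C_f(\varepsilon)<C_m(\varepsilon)-\sigma$. Then there are a selective classifier $\mathcal S$ of size $m$ with $\operatorname{err}(\mathcal S)\le\varepsilon$, and a number $\beta\in[0,(1-\sigma)/\varepsilon]$, such that for every threshold rule $h$ and every $\lambda\ge\beta$,*
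$$[\operatorname{cov}(\mathcal S)-\lambda\operatorname{err}(\mathcal S)]-[\operatorname{cov}(h)-\lambda\operatorname{err}(h)]\ge\sigma-(\lambda-\beta)\varepsilon .$$

*Proof.* Choose a feasible $\mathcal S$ with $\operatorname{cov}(\mathcal S)\ge C_f(\varepsilon)+\sigma$. Because mixtures are allowed, $C_f$ is concave, nonnegative and nondecreasing on $[0,\infty)$. Let $\beta$ be a supergradient at $\varepsilon$. Then $\beta\ge0$, and $\beta\varepsilon\le C_f(\varepsilon)-C_f(0)\le1-\sigma$.

Every threshold rule has $\operatorname{cov}(h)\le C_f(\varepsilon)+\beta(\operatorname{err}(h)-\varepsilon)$. So the second bracket is at most $C_f(\varepsilon)-\beta\varepsilon$. The first is at least $C_f(\varepsilon)+\sigma-\lambda\varepsilon$. ∎

**Lemma 9** (after [BGHKN24]). *Let $b$ be a positive integer and $\Gamma>0$. Suppose that, for every $s$, each $f$ of size at most $s$ with $C_f(\varepsilon)<C_m(\varepsilon)-\sigma$ satisfies $R^*(s+b)\le R(f)-\Gamma$. Then at most $bR^*(0)/\Gamma$ sizes are not sufficient.*

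*Further, if $f$ minimises $R(f)+\frac{\Gamma}{2b}\operatorname{size}(f)$ to within $\Gamma/4$, then $C_f(\varepsilon)\ge C_m(\varepsilon)-\sigma$ and $\operatorname{size}(f)\le2bR^*(0)/\Gamma+b/2$.*

*Proof.* If $s$ is not sufficient, letting $\tau\to0$ gives $R^*(s+b)\le R^*(s)-\Gamma$. Since $R^*$ is nonnegative and nonincreasing, this happens at most $R^*(0)/\Gamma$ times in each residue class modulo $b$.

If the penalised near-minimiser had too little coverage, the infimum of the penalised objective would be at least $\Gamma/2$ below its value, a contradiction. The size bound follows by comparison with networks of size zero. ∎

**Indicators.** An output of an existing network can be reused as an identity hidden unit. The maximum or minimum of two computed values costs $O(1)$ edges.

For a computed value $v$, the function $\min(1,(\nu v)_+)$ equals $\mathbf 1\{v>0\}$ at each point once $\nu$ is large enough. Let $\mathcal E$ be a Boolean combination of $O(1)$ such sets. Taking complements and minima, $O(1)$ extra edges give functions $\chi_\nu\in[0,1]$ that, at each point, equal $\mathbf 1_{\mathcal E}$ for all large $\nu$. We call these *soft indicators*.

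### A.2 Proof of Proposition 2

We may assume $R(f)<\infty$. Take $\mathcal S$ and $\beta$ from Lemma 8. Write $z=f(x)$, $p=\operatorname{softmax}(z)$, $z_*=\max_kz_k$, and
$$o=\sum_je^{z_j-z_*}-1=\frac{1-p_{\hat y}}{p_{\hat y}} .$$

**Step 1: a threshold with little mass nearby.** Set
$$\bar\lambda=\beta+\frac{\sigma}{4\varepsilon},\qquad\gamma=\frac{\sigma^2}{400},\qquad I=\lceil16/\sigma\rceil,\qquad\theta_i=\frac{(1+3\gamma)^i}{\bar\lambda}\quad(0\le i\le I).$$
Then $8\le\bar\lambda\le1/\varepsilon-1$ and $(1+3\gamma)^{-I}\ge1-3\gamma I\ge1-\sigma/4$. Hence $\beta\le1/\theta_i\le\bar\lambda$ and $\theta_i\le1/7$ for all $i$.

For some $i<I$, the band $\mathcal B=\{\theta_i<o<\theta_{i+1}\}$ has probability at most $\sigma/16$. Put $\theta=\theta_i$ and $t=\theta/(1+\theta)$. Then $\beta\le1/t\le\bar\lambda+1$, and so $\varepsilon\le t<1/2$. The sets
$$\mathcal T_k=\{1-p_k\le t\}=\{o\le\theta,\ \hat y=k\}$$
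form a threshold rule. Let $w_k=\mathbf 1_{\mathcal S_k}-\mathbf 1_{\mathcal T_k}$. Lemma 8 with $\lambda=1/t$ gives
$$\mathbb E\sum_kw_k\,(t-\mathbf 1\{Y\ne k\})\ge t\sigma/2.\tag{2}$$

**Step 2: approximating this rule with ReLUs.** Let $\varphi$ be the piecewise linear interpolant of $\exp$ at $0$ and at the points $\log\theta-j\sqrt\gamma$, for $0\le j\le\lceil\gamma^{-1/2}\log(K/\gamma)\rceil$. Extend it as a constant to the left. By convexity, $\varphi\ge\exp$ on $(-\infty,0]$. The error bound for linear interpolation gives
$$\varphi(v)\le(1+\gamma)e^v+\gamma\theta/K\qquad\text{for }v\le\log\theta.$$
So $\hat o=\sum_j\varphi(z_j-z_*)-1$ satisfies $\hat o\ge o$ everywhere, and $\hat o\le(1+2\gamma)\theta$ wherever $o\le\theta$. Define
$$\widehat{\mathcal T}_k=\{\hat o<(1+3\gamma)\theta\}\cap\{z_k>z_*-1\}.$$
On the first set $o<1/7<1/e$, so only $k=\hat y$ meets the second condition. Therefore
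$$\mathcal T_k\subseteq\widehat{\mathcal T}_k\subseteq\mathcal T_k\cup(\mathcal B\cap\{\hat y=k\}),\qquad 1-p_k\le2t\ \text{ on }\widehat{\mathcal T}_k.\tag{3}$$
Computing $z_*$ and $\hat o$ from $z$ takes $O(K\sigma^{-1}\log(K/\sigma))=O(m)$ edges.

**Step 3: a descent step.** Put $\hat w_k=\mathbf 1_{\mathcal S_k}-\mathbf 1_{\widehat{\mathcal T}_k}$ and $G=\sum_kw_k(1-p_k-t)$. Every summand of $G$ is nonnegative, by the definition of $\mathcal T_k$. We have
$$\mathbf 1\{Y=k\}-p_k=(t-\mathbf 1\{Y\ne k\})+(1-p_k-t).$$
Together with (2) and (3), this gives
$$\mathbb E\sum_k\hat w_k(\mathbf 1\{Y=k\}-p_k)\ge\frac{t\sigma}2+\mathbb EG-2t\,\mathbb P(\mathcal B)\ge\frac{3t\sigma}8+\mathbb EG .$$

Almost surely, at most one coordinate of $\hat w$ is $+1$, and there $1-p_k\le G+t$. At most one is $-1$, and there $1-p_k\le2t$. So the variance of $\hat w_k$ under $k\sim p$ satisfies
$$\operatorname{Var}_p(\hat w)\le2\sum_k|\hat w_k|\,p_k(1-p_k)\le2G+6t.$$
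For $0<\eta\le1/2$, the inequality $e^v\le1+v+v^2$ on $[-1,1]$ yields
$$\ell(z+\eta\hat w,y)-\ell(z,y)\le-\eta\sum_k\hat w_k(\mathbf 1\{y=k\}-p_k)+\eta^2\operatorname{Var}_p(\hat w).$$
Take $\eta=\sigma/32$. The coefficient of $\mathbb EG$ is then negative, so
$$R(f+\eta\hat w)-R(f)\le-\frac{3\eta t\sigma}8+6\eta^2t=-\frac{3t\sigma^2}{512}\le-\frac{\varepsilon\sigma^2}{200}.$$

Finally, replace the indicators in $\hat w$ by soft indicators. This gives networks of size at most $s+c_0m$. Their losses differ from that of $f$ by at most $2\eta$, so their risks converge to $R(f+\eta\hat w)$ by dominated convergence. ∎

### A.3 A Lower Bound for an Arbitrary Loss

For a label law $\pi$, write $\ell(z,\pi)=\sum_y\pi(y)\ell(z,y)$ and $H(\pi)=\inf_z\ell(z,\pi)$. Let $q_t$ give probability $1-t$ to label 1 and $t$ to label 2. We abbreviate $H(q_t)$ to $H(t)$.

**Lemma 10.** *Fix $0\le\rho_0<\rho_1$ with $\rho=(\rho_0+\rho_1)/2\le1/4$, label laws $\pi_1,\dots,\pi_L$, numbers $J,\Delta>0$, and an integer $r\ge1$. Assume:*

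- *(i) $H(\rho)-\frac12(H(\rho_0)+H(\rho_1))\le J$.*
- *(ii) For every $z$, at least $L/5$ indices $l$ satisfy $\ell(z,\pi_l)\ge H(\pi_l)+\Delta$.*
- *(iii) For every $z$ and every $\pi\in\{q_\rho,\pi_1,\dots,\pi_L\}$, changing at most $r$ coordinates of $z$ can bring $\ell(z,\pi)$ arbitrarily close to $H(\pi)$.*

*If $m\ge16rL$, there is a law with $C_m(\rho_0/4)\ge1/4$ for which the following holds. Let $s\le m\Delta/(640J)$, and let $f$ have size at most $s$ and $R(f)<R^*(s)+J/2$. Then for every $\varepsilon>0$:*

- *(a) If no $\pi_l$ gives any label probability above $3/4$, then $\overline C_f(\varepsilon)\le\varepsilon/\rho$.*
- *(b) If $L=2$, $\pi_1=q_0$ and $\pi_2=q_1$, then $\overline C_f(\varepsilon)\le\varepsilon/\rho+1/20$.*

Condition (iii) always holds when $r$ is the number of outputs.

*Proof.* Let $n=\lfloor m/4\rfloor$, so that $n\ge4rL$ and $n\ge m/8$. If $\Delta\ge J$, let $N=L\lfloor n\Delta/(4LJ)\rfloor$, which gives
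$$\frac{n\Delta}{8J}\le N\le\frac{n\Delta}{4J}.\tag{4}$$
If $\Delta<J$, let $N=Lm$. In both cases $s\le N/10$.

**The law.** An input is a pair $(b,v)$, where $b\in\{0,1\}^n$ and $v$ is one of the standard basis vectors $e_0,\dots,e_N$ of $\mathbb R^{N+1}$. Divide $[1:N]$ equally among $L$ types.

- With probability $1/2$ (the head), $v=e_0$ and $b$ is uniform. The label has law $q_{\rho_0}$ if $b$ has even parity, and $q_{\rho_1}$ otherwise.
- With probability $1/2$ (the tail), $b=0$ and $v=e_i$ for a uniform $i\in[1:N]$. The label has law $\pi_l$, where $l$ is the type of $i$.

Parity is a piecewise linear function of $\sum_jb_j$, computable with one summing unit and $n$ ReLUs. So $g_1=v_0-\operatorname{parity}(b)-1/2$ needs at most $3n+1\le m$ edges. Take $g_k=-1$ for $k>1$. This classifier has coverage $1/4$ and error $\rho_0/4$.

**Some bit is unread.** Call an input coordinate *unread* if it has no outgoing edge in $f$. If $\Delta<J$, then $s<n$, so some bit $b_j$ is unread. Now let $\Delta\ge J$, and suppose that every bit is read. Then $n\le s$. We construct a better network of no greater size.

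Delete all edges leaving the bits. This frees at least $n$ edges. The outputs on the tail do not change, and the output on the head becomes constant. By (iii), at most $r$ edges from $v_0$ to the outputs make this constant nearly optimal for $q_\rho$. By (i), the risk has risen by at most $J/2$, up to an arbitrarily small amount.

All tail points whose coordinate $v_i$ is unread have the same output $z^\circ=f(0,0)$. By (ii), at least $N/5-s\ge N/10\ge n$ of them have excess conditional risk at least $\Delta$. Choose $\lceil n/2\rceil$ of these points.

For each type, add an identity unit that sums the chosen coordinates of that type. Connect it to at most $r$ outputs, so as to move $z^\circ$ to a nearly optimal output for the type. No other point in the support is affected. Up to an arbitrarily small amount, the risk falls by at least $n\Delta/(4N)$, which is at least $J$ by (4).

We added at most $\lceil n/2\rceil+r(L+1)\le n$ edges. Hence $R^*(s)\le R(f)-J/2$, a contradiction.

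**Coverage.** Since some bit is unread, on the head the parity is independent of all units of $f$. Given these units, the label there has law $q_\rho$. So any rule based on them errs on at least a fraction $\rho$ of the head mass that it accepts.

In case (a), the rule also errs on at least a fraction $1/4\ge\rho$ of the tail mass that it accepts. This proves (a).

In case (b), the tail points with a read coordinate have mass at most $s/(2N)\le1/20$. The remaining tail points are indistinguishable to the rule, and each of the two labels occurs on at least $2N/5$ of them. The error fraction there is at least $2/5\ge\rho$. This proves (b). ∎

### A.4 Proofs of Proposition 3 and Theorem 1

*Proof of Proposition 3.* Take $L=K$. Let $\pi_k$ give probability $3/4$ to label $k$ and $1/4$ to the cyclically next label. Condition (iii) holds with $r=2$: send the two relevant logits to $+\infty$ with the appropriate difference. The assumption on $m$ implies $m\ge32K=16rL$.

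For any probability vector $p$, at least $K/5$ labels have $p_k\le5/(4K)$. For these labels, the data-processing inequality gives
$$\mathrm{KL}(\pi_k\|p)\ge\Delta:=\mathrm{kl}\big(\tfrac34\,\big\|\,\tfrac5{4K}\big),$$
where $\mathrm{kl}$ is the binary relative entropy. This is (ii). The ratio $\Delta/\log K$ is positive for each $K\ge2$ and tends to $3/4$, so it is bounded below by an absolute constant.

The left side of (i) is the average of $\mathrm{kl}(\rho_0\|\rho)$ and $\mathrm{kl}(\rho_1\|\rho)$. Bounding relative entropy by $\chi^2$-divergence, it is at most $2(\rho-\rho_0)^2/\rho$.

For part 1, set
$$\delta=9\sigma,\qquad\rho_0=4\varepsilon,\qquad\rho_1=4\varepsilon(1+2\delta),\tag{5}$$
and $J=8\varepsilon\delta^2$. Lemma 10(a) gives $C_m(\varepsilon)\ge1/4$ and
$$\overline C_f(\varepsilon)\le\frac1{4(1+\delta)}<\frac14-\sigma.$$
For part 2, apply Lemma 10(a) with $\rho_0=0$ and $\rho_1=J=2\varepsilon/\kappa$. ∎

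*Proof of Theorem 1.* The lower bound is part 1 of Proposition 3. The upper bound follows from Proposition 2 and Lemma 9, since $R^*(0)\le\log K$. ∎

### A.5 Proof of Proposition 4

Let $\rho=16\varepsilon$ and $N=2\lfloor m/(12800\rho)\rfloor$. For small enough $c_1$, we have $s+1\le N/4$.

The head consists of the points $1,\dots,m$, each of mass $1/(2m)$. The label law is $q_0$ at even points and $q_{2\rho}$ at odd points. The tail consists of $m+1,\dots,m+N$, each of mass $1/(2N)$, with label laws alternating between $q_{1/4}$ and $q_{3/4}$. A zigzag with $m-1$ knots is positive exactly at the even head points of the support. This proves part 1.

Let $z$ be the logit difference, and suppose that it has $j\ge m/32$ knots in $(-\infty,m]$. Replace $z$ there by the optimal constant, and interpolate linearly on $[m,m+1]$. This frees at least $j-2$ knots. By the $\chi^2$ bound above, it raises the risk by at most $\rho$.

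The indicator $\mathbf 1\{z>0\}$ changes value at most $s+1$ times. Split the tail into $N/2$ adjacent pairs. The indicator is constant on at least $N/4$ of these pairs. Each such pair contains a point with excess conditional risk at least $\mathrm{kl}(\frac34\|\frac12)>1/8$.

A hat function with three knots removes the excess at one point and changes no other support point. We can therefore repair $\lfloor(j-2)/3\rfloor\ge m/200$ points, which saves at least $m/(3200N)\ge2\rho$. The net saving is at least $\rho>\varepsilon$, contradicting near-optimality. Hence $j<m/32$.

The acceptance set $\{|z|\ge t\}$ now meets $[1,m]$ in at most $2(j+1)$ intervals. In each interval, even points outnumber odd points by at most one. The error fraction is at least $2\rho$ on odd head points and at least $1/4$ on the tail. So every threshold rule, and hence every mixture, satisfies
$$\operatorname{cov}\le\frac{\operatorname{err}}\rho+\frac{j+1}m.$$
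At error $\varepsilon$, this is at most $1/8$. ∎

## B Appendix to §3

### B.1 Proof of Theorem 5

*Proof of the upper bound.* Let $f$ have size at most $s$ and finite risk, with $C_f(\varepsilon)<C_m(\varepsilon)-\sigma$. By Lemma 9, it suffices to show
$$R^*(s+c_0m)\le R(f)-\sigma^2a(\log(1/\varepsilon))/16.\tag{6}$$

Take $\mathcal S$ and $\beta$ from Lemma 8. For $i=1,2,3$, let $\lambda_i=\beta+i\sigma/(8\varepsilon)$ and $u_i=\log\lambda_i$. Then $0<u_1<u_2<u_3\le\log(1/\varepsilon)$. Since $e^{-u}a(u)$ is nonincreasing, for $i=1,2$ we have
$$\int_{u_i}^{u_{i+1}}a(u)\,du\ge\varepsilon\,a(\log(1/\varepsilon))\,(\lambda_{i+1}-\lambda_i)=\frac\sigma8\,a(\log(1/\varepsilon)).\tag{7}$$

**Step 1: comparison at one threshold.** Let $\mathcal T_k=\{f_k\ge u_2\}$, and let $h$ be the threshold rule at $u_2$. The sets $\mathcal T_k$ may overlap. With $F=\{k:X\in\mathcal T_k\}$, we have pointwise
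$$\mathbf 1\{Y\in F\}-\lambda_1|F\setminus\{Y\}|\le\mathbf 1\{F\ne\varnothing\}-\lambda_1\mathbf 1\{F\ne\varnothing,\ \hat y\ne Y\}.$$
Thus $\sum_kV_{k,u_1}(\mathcal T_k)\le\operatorname{cov}(h)-\lambda_1\operatorname{err}(h)$. Also $\sum_kV_{k,u_1}(\mathcal S_k)\ge\operatorname{cov}(\mathcal S)-\lambda_1\operatorname{err}(\mathcal S)-\varepsilon$. By Lemma 8,
$$\begin{aligned}\sum_k\big[V_{k,u_3}(\mathcal S_k\setminus\mathcal T_k)-V_{k,u_1}(\mathcal T_k\setminus\mathcal S_k)\big]&\ge\sum_k\big[V_{k,u_1}(\mathcal S_k)-V_{k,u_1}(\mathcal T_k)\big]-(\lambda_3-\lambda_1)\varepsilon\\&\ge\sigma-\frac\sigma8-\varepsilon-\frac\sigma4\ \ge\ \frac\sigma2.\end{aligned}\tag{8}$$

**Step 2: the edit.** Below, half-lines may be open or closed, and include $\varnothing$ and $\mathbb R$.

- Let $\mathcal A_k$ maximise $V_{k,u_3}$ among the sets $(\mathcal S_k\setminus\mathcal T_k)\cap\{f_k\in U\}$, where $U$ is an upper half-line.
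- Let $\mathcal D_k$ minimise $V_{k,u_1}$ among the sets $(\mathcal T_k\setminus\mathcal S_k)\cap\{f_k\in U\}$, where $U$ is a lower half-line.

The extrema are attained. Indeed, any sequence of half-lines of one orientation has a monotone subsequence, and $V_{k,u}$ is a finite signed measure. The numbers
$$G_+=\sum_kV_{k,u_3}(\mathcal A_k),\qquad G_-=-\sum_kV_{k,u_1}(\mathcal D_k)$$
are nonnegative, and $G_++G_-\ge\sigma/2$ by (8). Define $f'_k$ to be $u_3$ on $\mathcal A_k$, $u_1$ on $\mathcal D_k$, and $f_k$ elsewhere.

**Step 3: no level is harmed.** For $u\le u_3$, the edit adds $\mathcal A_k\cap\{f_k<u\}$ to the level set $\{f_k\ge u\}$. It adds nothing for larger $u$. The value of the added set is
$$V_{k,u}(\mathcal A_k\cap\{f_k<u\})\ge V_{k,u_3}(\mathcal A_k)-V_{k,u_3}(\mathcal A_k\cap\{f_k\ge u\})\ge0.$$
The first inequality holds because $V_{k,u}$ is nonincreasing in $u$, and the second by maximality of $\mathcal A_k$. For $u\in[u_2,u_3]$, all of $\mathcal A_k$ is added, so these values sum to at least $G_+$.

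For $u>u_1$, the edit removes $\mathcal D_k\cap\{f_k\ge u\}$. It removes nothing for smaller $u$. By minimality of $\mathcal D_k$,
$$-V_{k,u}(\mathcal D_k\cap\{f_k\ge u\})\ge V_{k,u_1}(\mathcal D_k\cap\{f_k<u\})-V_{k,u_1}(\mathcal D_k)\ge0.$$
For $u\in(u_1,u_2]$, all of $\mathcal D_k$ is removed, so these values sum to at least $G_-$. Now (1) and (7) give
$$R(f)-R(f')\ge\frac\sigma8\,a(\log(1/\varepsilon))\,(G_++G_-)\ge\frac{\sigma^2}{16}\,a(\log(1/\varepsilon)).$$

**Step 4: realisation by networks.** Let $g$ define $\mathcal S$. Each $\mathcal A_k$ and $\mathcal D_k$ is determined by the sign of $g_k$ and by membership of $f_k$ in an interval. So each has soft indicators $\chi_\nu$ costing $O(1)$ edges. The map
$$z\mapsto z+\max\big(-\nu\chi_\nu,\ \min(u-z,\ \nu\chi_\nu)\big)$$
moves $z$ towards $u$ without overshooting. Apply it to $f_k$ for $(\mathcal A_k,u_3)$, and then to the result for $(\mathcal D_k,u_1)$.

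The resulting networks have size at most $s+m+O(K)\le s+c_0m$. At each point they equal $f'$ for all large $\nu$, and their $k$th output lies in the convex hull of $\{f_k,u_1,u_3\}$. Each summand of $\ell_a$ is a nonnegative monotone function of one output. Their losses are therefore bounded by $\ell_a(f(X),Y)$ plus a constant, and dominated convergence proves (6). ∎

*Proof of the lower bound.* Each output can be optimised separately, and the log-odds of its class minimise the integrand at every $u$ simultaneously. Hence
$$H(t)=\int a(u)\big[\min(1-t,\,e^ut)+\min(t,\,e^u(1-t))\big]du.$$
Apply Lemma 10(a) with the parameters (5), and with $L=2$, $\pi_1=q_{1/4}$, $\pi_2=q_{3/4}$ and $r=K$. Condition (ii) holds with $\Delta=H(1/2)-H(1/4)$, since the two excess risks have average at least $\Delta$. This number is positive and depends only on $a$.

It remains to bound the gap in (i). The function $t\mapsto\min(1-t,e^ut)$ has one kink, at $t=1/(1+e^u)$, where its slope drops by $1+e^u$. It is affine on $[\rho_0,\rho_1]$ unless $u$ belongs to
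$$W=\Big[\log\frac{1-\rho_1}{\rho_1},\ \log\frac{1-\rho_0}{\rho_0}\Big]\subseteq\Big[\log\frac1\varepsilon-3,\ \log\frac1\varepsilon\Big].$$
This interval has length at most $3\delta$. For $u\in W$, the midpoint gap is at most $(1+e^u)(\rho_1-\rho_0)/4\le\delta/2$.

The second minimum, evaluated at $-u$, is $e^{-u}$ times the first minimum at $u$. Since $a(-u)\le e^ua(u)$, it contributes no more than the first. The gap in (i) is therefore at most
$$\delta\int_Wa(u)\,du\le J:=3e^3\delta^2\,a(\log(1/\varepsilon)-3).$$
As in §A.4, Lemma 10 now gives $\underline\Pi\ge\Delta/(640J)$. ∎

### B.2 Proof of Corollary 6

Adding $\log(1/\varepsilon_0)$ to every output changes neither the size nor the family of threshold rules. In the shifted outputs, $\ell^{\rm OSP}$ equals $\ell_a$ with $a(u)=1/(1+\varepsilon_0e^u)$, as direct integration shows.

This weight is decreasing, and $a(\log(1/\varepsilon))\ge1/2$ for $\varepsilon\ge\varepsilon_0$. Setting every unshifted output to $\log(\varepsilon_0/K)$ gives $A\le\log(1+K/\varepsilon_0)+1$.

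Thus (6) holds with the common saving $\Gamma=\sigma^2/32$ for all $\varepsilon\in[\varepsilon_0,\sigma/32]$. Both claims follow from Lemma 9, whose penalty does not then depend on $\varepsilon$. ∎

### B.3 Proof of Theorem 7

*Part 1.* As an infimum of nonnegative affine functions, $H$ is finite, concave and upper semicontinuous on $[0,1]$. It is therefore continuous. With the nonnegative measure $\mu=-H''$ on $(0,1)$,
$$H(x)=(1-x)H(0)+xH(1)+\int\min\{x(1-t),\,t(1-x)\}\,\mu(dt).$$
Write $\varepsilon_j=2^{-j}$, and define
$$\Delta=H(\tfrac12)-\frac{H(0)+H(1)}2=\frac12\int\min(t,1-t)\,\mu(dt),$$
$$J_j=H(8\varepsilon_j)-\frac{H(4\varepsilon_j)+H(12\varepsilon_j)}2=\frac12\int\big(4\varepsilon_j-|t-8\varepsilon_j|\big)_+\,\mu(dt).$$
For $j\ge5$, the last integrand vanishes when $t\ge1/2$, and it is always at most $t/2$. At any given $t$, it is nonzero for at most two values of $j$. Therefore
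$$\sum_{j\ge5}J_j\le\Delta.\tag{9}$$

Suppose $\Delta>0$. Apply Lemma 10(b) with $r=d$, $\rho_0=4\varepsilon_j$, $\rho_1=12\varepsilon_j$, and any $J>J_j$. Condition (ii) holds because the two excess risks have average at least $\Delta$. We obtain $C_m(\varepsilon_j)\ge1/4$, while near-minimisers at every size $s\le m\Delta/(640J)$ satisfy
$$\overline C_f(\varepsilon_j)\le\frac18+\frac1{20}<\frac14-\sigma .$$
Letting $J\downarrow J_j$ gives $1/\underline\Pi(\varepsilon_j,\sigma)\le640J_j/\Delta$. Summing and using (9) proves the claim.

If $\Delta=0$, a single output vector can be arbitrarily close to optimal for both labels 1 and 2. Take the law from Lemma 10(b), with the same $\rho_0,\rho_1$ and with $N=2$. Constant networks then come arbitrarily close to $R^*(s)$ at every size, and they have coverage at most $1/8$. So every price in the sum is infinite.

*Part 2.* Let $a(u)=1/M_j$ on $((j-1)\log2,\ j\log2]$, and let $a(u)=0$ for $u\le0$. Then $a$ is nonincreasing on $(0,\infty)$, $A\le\int a\le1$, and $a(\log2^j)=1/M_j$. The claim follows from Theorem 5. ∎
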